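\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\din}{\mathcal{D}_{\mathrm{in}}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dl}[2]{d(#1\to #2)}
\newcommand{\infnorm}[1]{\|#1\|_\infty}

\title{Online Adversarial Stabilization of Networked Systems\\
under a Rank Condition: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability guarantee for the algorithm of Yu, Ho and
Wierman, which controls an unknown networked linear system under communication delay
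and bounded adversarial disturbances. The proof is one induction, driven by a potential
that decreases in the direction in which information travels. The guarantee needs three
corrections, each in line with what the original argument uses. We assume that the
synthesis constraints are feasible and of constant rank, we measure the disturbance by
the model residual or by its known bound, and we include the controller's memory in the
initial condition. Examples show that the statement fails if any one correction is
omitted. For fixed system constants, the exponent of the gain improves from
$\bar n^{9/2}\bar d$ to $O(\bar n^4)$, where $\bar n$ is the neighborhood size and
$\bar d$ is the delay radius.
\end{abstract}

\section{Introduction}

A controller in a large network may have to act before it knows the dynamics, using only
delayed reports from nearby subsystems. Yu, Ho and Wierman~\cite{YHW} designed an
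algorithm for this task that has no identification phase. Each subsystem selects a model
consistent with its observations by nested convex body chasing (NCBC), and turns the
models it has received into a controller by system level synthesis (SLS). Their main
result \cite[Theorem~4.4]{YHW} is stated as
\begin{equation}\label{eq:printed}
\max\{\infnorm{x(t)},\infnorm{u(t)}\}\le O\big(e^{\bar n^{9/2}\bar d}\big)
\Big(e^{-(t-t_0)/H}\infnorm{x(t_0)}+\sup_{t_0\le k\le t}\infnorm{w(k)}\Big),
\end{equation}
where $\bar n$ is the neighborhood size, $\bar d$ the delay radius and $H$ the
controller horizon.

Two parts of their proof are long. The first traces each entry of the closed-loop error
back through several layers of delay to individual model updates, and then sums over
time. The second is a perturbation analysis of the synthesis problem, built on
controllability Gramians and on an elimination of the sparsity constraints. We show that
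neither computation is needed.

\subsection{Contributions}

We attach to each subsystem $i$ and time $t$ a number $V_{(i,t)}$ that measures the
uncertainty left in all models that could have reached $i$ by time $t$. A signal passes
from one such pair to another only if information can do so too, and its gain is at most
a constant times the square root of the drop in $V$. The stability bound follows by
induction on time (Theorem~\ref{thm:main}). The two supporting lemmas have short proofs,
and no result of~\cite{YHW} is used.

Read literally, \eqref{eq:printed} is false, so we prove it with three corrections.
Section~\ref{sec:examples} gives a counterexample for each.
\begin{enumerate}
\item The disturbance $w$ is replaced by the residual $\tilde w$ of the selected models,
which is at most the known disturbance bound $W$. This is also the quantity at which the
proof in \cite[Appendix~C]{YHW} arrives.
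\item The initial condition is the stored sequence of disturbance estimates, which is
the signal that the recursion in~\cite{YHW} controls. At $t_0=0$ it is just $x(0)$.
\item The synthesis constraints are required to have constant rank as well as to be
feasible. The original proof also relies on a rank condition, which it treats as part of
feasibility (Remark~\ref{rem:rank}).
\end{enumerate}
The algorithm and the decay rate $e^{-(t-t_0)/H}$ are unchanged. For fixed system
constants our gain is $e^{O(\bar n^4)}$, which is $O(e^{\bar n^{9/2}\bar d})$.

\subsection{Related work}

\textbf{Stabilization with consistent models.}
Ho, Le, Doyle and Yue~\cite{HLDY} introduced NCBC as a way to select models for control.
The closest work to ours is~\cite{YHW}, whose proof is the only earlier one we know for
the networked result. We keep its overall plan, which is to write the dynamics in terms
of the selected model, use Lipschitz dependence of the controller on that model, and pay
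for growth with model movement. Yu, Gupta and Wierman~\cite{YGW} treat a single
time-varying system and state their bound in terms of $W$, as we do. Ho~\cite{Ho26}
finds the exact worst-case peak for a scalar system, using an invariant that also trades
state size against remaining uncertainty.

\textbf{Distributed control.}
We refer to~\cite{ADLM} for SLS. The recursion for the disturbance estimates of a
time-varying SLS controller appears in Ho and Doyle~\cite{HD}, who also note that its
coefficients vanish at lags shorter than the communication delay. The order that we put
on subsystem--time pairs is Lamport's causal order~\cite{Lamport}.

\textbf{Online learning and adaptive control.}
Bubeck et al.~\cite{BKLLS} bound the path length of the Steiner point by telescoping
support functions. Lemma~\ref{lem:potential} is a squared version of their argument,
evaluated along the causal order. Charging squared parameter increments to a decreasing
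potential is classical in adaptive control~\cite{GS}. Lemma~\ref{lem:lipschitz} is the
standard perturbation argument for minimum-norm solutions; see Wedin~\cite{Wedin}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm it induces, $[N]$ for
$\{1,\dots,N\}$, and $e_j$ for the $j$th standard basis vector. A maximum of norms over
an empty set is $0$.

\section{Preliminaries and problem setup}

As in the theorem proved in~\cite{YHW}, there are $N$ subsystems, each with a scalar
state and a scalar input. Put $z^i=(x^i,u^i)$. Subsystem $i$ is driven by a known set of
neighbors $\N(i)\ni i$ through an unknown parameter
$\theta^i=(A^{i\ell},B^{i\ell})_{\ell\in\N(i)}$. The dynamics are
\[
x^i(t+1)=\theta^{i,\star}\cdot z(t)+w^i(t),\qquad\text{where}\quad
\theta^i\cdot z:=\sum_{\ell\in\N(i)}\big(A^{i\ell}x^\ell+B^{i\ell}u^\ell\big).
\]
The global parameter is $\Theta=(\theta^1,\dots,\theta^N)$.

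\begin{assumption}[Adversarial disturbances]\label{as:w}
There is a known $W$ with $\infnorm{w(t)}\le W$ for all $t$.
\end{assumption}

\begin{assumption}[Compact parameter set]\label{as:P}
The true parameter $\Theta^\star$ lies in a known product
$\cP_0=\cP_0^1\times\dots\times\cP_0^N$ of compact convex sets, and
$\|\theta^i\|\le\kappa$ for all $i$ and all $\theta^i\in\cP_0^i$.
\end{assumption}

\subsection{Information constraints}

The delay $\dl{j}{i}$ is the distance from $j$ to $i$ in a directed communication graph.
In particular it satisfies the triangle inequality.

\begin{assumption}[Communication topology]\label{as:comm}
$\dl{\ell}{i}\le1$ whenever $\ell\in\N(i)$.
\end{assumption}

Fix a radius $\bar d\ge1$. Let $\din(i)=\{j:\dl{j}{i}\le\bar d\}$, and let $\bar n$ be
any upper bound on the sizes $|\din(i)|$, such as the local dimension $\bar n$
of~\cite{YHW}. Assumption~\ref{as:comm} gives $|\N(i)|\le\bar n$.

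\subsection{The algorithm}

We recall the two components of \cite[Algorithm~2]{YHW}.

\subsubsection{CONSIST}
A nonempty compact convex set $\cK\subset\mathbb R^p$ has support function
$h_\cK(v)=\max_{\theta\in\cK}\langle\theta,v\rangle$ and Steiner point
\begin{equation}\label{eq:steiner}
\St(\cK)=p\,\mathbb E\big[h_\cK(v)\,v\big],\qquad v\text{ uniform on the unit sphere}.
\end{equation}
This point is also the average over $v$ of the maximizer of $\langle\cdot,v\rangle$ on
$\cK$, so it lies in $\cK$ \cite[Section~2]{BKLLS}.

Set $\theta^i_t=\St(\cP^i_0)$ for $-\infty\le t\le0$. At time $t\ge1$, subsystem $i$ forms
\[
\cP^i_t=\{\theta^i\in\cP^i_{t-1}:|x^i(t)-\theta^i\cdot z(t-1)|\le W\},
\]
which contains $\theta^{i,\star}$. It keeps $\theta^i_t=\theta^i_{t-1}$ if this point
lies in $\cP^i_t$, and otherwise takes $\theta^i_t=\St(\cP^i_t)$. Either way, the
\emph{residual} $\tilde w$ defined by
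\begin{equation}\label{eq:consistent}
x^i(t)=\theta^i_t\cdot z(t-1)+\tilde w^i(t-1)
\end{equation}
satisfies $\infnorm{\tilde w(t-1)}\le W$.

\subsubsection{CONTROL}
Fix $Q,R\succ0$, scaled without loss of generality so that $Q,R\succeq I$. The $j$th
\emph{column} $\phi^j(\Theta)$ is the sequence $\phi[k]=(\phi^x[k],\phi^u[k])\in
\mathbb R^N\times\mathbb R^N$, $0\le k<H$, that minimizes the LQR cost%
\footnote{In~\cite{YHW} this cost is displayed without squares in the main text. It is
called the LQR cost there, and Appendix~D of that paper analyzes the quadratic form used
here.}
$\sum_k\big(\phi^x[k]^\top Q\phi^x[k]+\phi^u[k]^\top R\phi^u[k]\big)$ subject to
\begin{gather}
\phi^x[0]=e_j,\qquad \phi^x[k](i)=\theta^i\cdot\phi[k-1]\quad(i\in[N],\ 1\le k\le H),
\label{eq:sls}\\
\phi[k](i)=0\quad\text{unless}\quad\dl{j}{i}\le\min\{k,\bar d\}.\label{eq:mask}
\end{gather}
Here $\phi^x[H]:=0$, and $\phi[k](i)\in\mathbb R^2$ is the pair of $i$th entries.

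Collect the entries allowed by \eqref{eq:mask} in a vector $\nu$. The cost is
$\nu^\top S_j\nu$ for a fixed $S_j\succeq I$. In the variable $\eta=S_j^{1/2}\nu$ the
problem becomes
\begin{equation}\label{eq:minnorm}
\min\|\eta\|^2\quad\text{subject to}\quad G^j(\Theta)\,\eta=b_j,
\end{equation}
where $G^j$ is affine in $\Theta$ and $b_j$ is a fixed unit vector.

\begin{assumption}[Feasibility with constant rank]\label{as:rank}
For each $j$, problem \eqref{eq:minnorm} is feasible for all $\Theta\in\cP_0$, and the
rank of $G^j(\Theta)$ is constant on $\cP_0$.
\end{assumption}

By continuity and compactness, the nonzero singular values of all the $G^j(\Theta)$ are
then bounded below by some $\sigma>0$. Each $G^j$ involves only subsystems within
distance $\bar d+1$ of $j$, so $\sigma$ is a local conditioning constant. We need no
separate controllability assumption.

Call a pair $(j,t)$ of a subsystem and an integer time an \emph{event}. The newest
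models that can have reached this event form the parameter
\begin{equation}\label{eq:view}
\Theta_{(j,t)}:=\big(\theta^m_{t-\dl{m}{j}}\big)_{m\in[N]}\in\cP_0 .
\end{equation}
At time $t$, subsystem $j$ computes $\phi^j(\Theta_{(j,t)})$. It needs only those
components that occur in $G^j$, and we list the others for the analysis alone. Starting
from $u(0)=0$, $\hat w(0)=x(0)$ and $\hat w(t)=0$ for $t<0$, the controller for $t\ge1$ is
\begin{equation}\label{eq:controller}
z^i(t)=\sum_{j\in\din(i)}\ \sum_{k=\dl{j}{i}}^{H-1}
\phi^j\big(\Theta_{(j,\,t-\dl{j}{i})}\big)[k](i)\;\hat w^j(t-k).
\end{equation}
Since $\phi^{j,x}[0]=e_j$, the first component of \eqref{eq:controller} determines the
disturbance estimate $\hat w^i(t)$ from the measured $x^i(t)$. The second component then
gives $u^i(t)$. We measure the state of the closed loop by
\[
\xi(t):=\max_{0\le k<H}\infnorm{\hat w(t-k)} .
\]
Thus $\xi(0)=\infnorm{x(0)}$, and $\xi(t)=\infnorm{x(t)}$ for all $t$ when $H=1$.

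\section{Stability guarantee}\label{sec:main}

\begin{theorem}[Stability]\label{thm:main}
Under Assumptions~\ref{as:w}--\ref{as:rank}, the closed loop satisfies, for all
$t\ge t_0\ge0$,
\[
\max\{\infnorm{x(t)},\infnorm{u(t)}\}\le
K\Big(e^{-(t-t_0)/H}\xi(t_0)+\max_{t_0\le k<t}\infnorm{\tilde w(k)}\Big)
\le K\big(e^{-(t-t_0)/H}\xi(t_0)+W\big),
\]
where
\[
K=e^2(\kappa+\sigma^{-1})\,\sigma^{-1}H\,\bar n^2\,e^{c\,\bar n^4},\qquad
c=16(1+\kappa)^2H^2\sigma^{-4}\diam(\cP_0)^2 .
\]
In particular $K=O(e^{\bar n^{9/2}\bar d})$, with an implied constant that depends only
on $\kappa$, $\sigma$, $H$ and $\diam(\cP_0)$.
\end{theorem}

Neither the delays nor $N$ appear explicitly in $K$. They can affect it only through
$\bar n$ and the four constants just listed.

\begin{proof}
Order the events by
\[
(j,s)\preceq(i,t)\quad\Longleftrightarrow\quad s+\dl{j}{i}\le t .
\]
This relation is transitive by the triangle inequality. We use one lemma for each
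component of the algorithm. Both are proved in Appendix~\ref{sec:lemmas}.

\begin{lemma}[Potential]\label{lem:potential}
Let $\bar V=2\bar n\diam(\cP_0)^2$. There are numbers $V_f\in[0,\bar V]$, one for each
event $f$, such that $\|\Theta_a-\Theta_f\|^2\le V_a-V_f$ whenever $a\preceq f$.
\end{lemma}

\begin{lemma}[Perturbation bound]\label{lem:lipschitz}
Let $C=1/\sigma$ and $\Gamma=\sqrt2/\sigma^2$. For all $j$ and all
$\Theta,\Theta'\in\cP_0$, we have $\|\phi^j(\Theta)\|\le C$ and
$\|\phi^j(\Theta)-\phi^j(\Theta')\|\le\Gamma\|\Theta-\Theta'\|$.
\end{lemma}

\textbf{One step.}
Fix an event $f=(i,t)$ with $t\ge2$, and write $\hat w_f=\hat w^i(t)$. Let $y$ be the
signal given by the right side of \eqref{eq:controller} when every column is computed
from the single parameter $\Theta_f$, with $\hat w$ unchanged. The $i$th component of
$\Theta_f$ is $\theta^i_t$, so \eqref{eq:sls} gives
$y^{i,x}(t)=\hat w_f+\theta^i_t\cdot y(t-1)$. Subtracting this from
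\eqref{eq:consistent} and putting $\Delta=z-y$, we obtain
\begin{equation}\label{eq:identity}
\hat w_f=\tilde w^i(t-1)+\theta^i_t\cdot\Delta(t-1)-\Delta^{i,x}(t).
\end{equation}
Every $\Delta^\ell(r)$ occurring here has $(\ell,r)\preceq f$, by
Assumption~\ref{as:comm}. It is a sum of at most $\bar nH$ terms
\[
\big(\phi^j(\Theta_g)-\phi^j(\Theta_f)\big)[k](\ell)\;\hat w_a,\qquad
a=(j,r-k)\ \preceq\ g=(j,r-\dl{j}{\ell})\ \preceq\ (\ell,r).
\]
By the two lemmas, each term has norm at most
$\Gamma\sqrt{V_g-V_f}\,|\hat w_a|\le\Gamma\sqrt{V_a-V_f}\,|\hat w_a|$. The term with
$k=0$ in $\Delta^{i,x}(t)$ vanishes, because $\phi^{j,x}[0]$ does not depend on the
parameter. Hence only events $a$ with times in $[t-H,t-1]$ contribute. Cauchy--Schwarz
gives $|\theta^i_t\cdot\Delta|\le\kappa\sqrt{\bar n}\max_{\ell\in\N(i)}\|\Delta^\ell\|$.
So for some $a\preceq f$ with time in $[t-H,t-1]$,
\begin{equation}\label{eq:step}
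|\hat w_f|\le|\tilde w^i(t-1)|+\Lambda\sqrt{V_a-V_f}\;|\hat w_a|,\qquad
\Lambda:=(1+\kappa)\,\bar n^{3/2}H\Gamma .
\end{equation}

\textbf{Induction.}
Let $\lambda=4\Lambda^2$, so that $\lambda\bar V=c\bar n^4$. For $\delta\ge0$ we have
$e^2\Lambda^2\delta\le2\lambda\delta\le e^{2\lambda\delta}$, and therefore
$\Lambda\sqrt\delta\le e^{\lambda\delta-1}$. Fix $T\ge t_0\ge1$ and put
$\omega=\max_{t_0\le k<T}\infnorm{\tilde w(k)}$. We claim that every event $f=(i,t)$
with $t_0-H<t\le T$ satisfies
\begin{equation}\label{eq:claim}
|\hat w_f|\le e^{\lambda(\bar V-V_f)}\big(e^{-(t-t_0)/H}\xi(t_0)+2\omega\big).
\end{equation}
For $t\le t_0$ this follows from the definition of $\xi(t_0)$. For $t>t_0$, insert the
claim for the earlier event $a$ into \eqref{eq:step}:
\begin{align*}
|\hat w_f|
&\le\omega+e^{\lambda(V_a-V_f)-1}\,e^{\lambda(\bar V-V_a)}
\big(e\cdot e^{-(t-t_0)/H}\xi(t_0)+2\omega\big)\\
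&\le e^{\lambda(\bar V-V_f)}\big(e^{-(t-t_0)/H}\xi(t_0)+(1+2/e)\,\omega\big).
\end{align*}
Since $1+2/e\le2$, this proves \eqref{eq:claim}.

\textbf{State and input.}
By \eqref{eq:controller} and \eqref{eq:claim},
\[
\|z^i(T)\|\le\bar nHC\,\xi(T)\le
e\,\bar nHC\,e^{c\bar n^4}\big(e^{-(T-t_0)/H}\xi(t_0)+\omega\big).
\]
As $C\ge\|\phi^j(\Theta)\|\ge1$, this proves the theorem for $t_0\ge1$. Now let $t_0=0$.
The case $T=0$ is trivial. For $T\ge1$, equations \eqref{eq:consistent} and
\eqref{eq:controller} at time $1$ give
$\xi(1)\le(\kappa+C)\,\bar n\,\xi(0)+\infnorm{\tilde w(0)}$. Starting the last display
from time $1$ therefore costs at most a further factor $e(\kappa+C)\bar n$, which yields
$K$. The final assertion holds because $c\bar n^4+2\log\bar n-\bar n^{9/2}$ is bounded
above for $\bar n\ge1$.
\end{proof}

\begin{remark}[The rank condition]\label{rem:rank}
The sensitivity argument in \cite[Appendix~C]{YHW} identifies feasibility with full row
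rank of a boundary block of $B$. It then applies a result for $H$-controllable systems
to the system left after the boundary is eliminated. Together these conditions make the
constraint system written there solvable for every right-hand side, which is a special
case of constant rank. Moreover, we use Assumption~\ref{as:rank} only through
Lemma~\ref{lem:lipschitz}. The proof above therefore applies, with the corresponding $C$
and $\Gamma$, to every instance in which the boundedness and sensitivity estimates
of~\cite{YHW} hold.
\end{remark}

\begin{remark}[Vector subsystems]
If subsystems have state and input dimensions at most $q$, read $|\cdot|$ as the
Euclidean norm and $\phi^j$ as a block of at most $q$ columns with the Frobenius norm.
Then $C$, $\Gamma$ and the conversion to $\infnorm{\cdot}$ each lose a factor of at most
$\sqrt q$, and $\bar V$ a factor of at most $q^2$. The argument is otherwise the same.
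\end{remark}

\paragraph{Comparison of Theorem~\ref{thm:main} with previous results.}
The proof in~\cite{YHW} takes a maximum over subsystems before it sums the errors over
time. A model update is then counted once for every step that it spends in transit,
which produces the factor $\bar d$, and the maximizing subsystem may change from one
step to the next. Inequality \eqref{eq:step} keeps track of where the signal is, so the
drops in $V$ telescope. Squared distances also add across subsystems, which gives the
total budget $\bar V$ directly. In exchange, the constants suppressed in
\eqref{eq:printed} enter our exponent quadratically, whereas they enter the expression
in \cite[Appendix~C]{YHW} linearly.

\section{Examples}\label{sec:examples}

We show that none of the three corrections to \eqref{eq:printed} can be omitted.
Throughout, $Q=R=I$, $W=1$ and $\bar d=1$. In each example all models are controllable
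and all synthesis problems are feasible, so the stated assumptions of~\cite{YHW} hold.
The first two examples also satisfy Assumption~\ref{as:rank}.

\subsection{Single-agent: the disturbance term}
Let $N=H=1$, $A\in[-1,1]$ and $B=1$. Take $A^\star=1$, $x(0)=1$ and $w\equiv0$. The
initial model $A=0$ prescribes $u=0$. Its residual is always $1\le W$, so it is never
replaced, and $x(t)=1$ for all $t$. The right side of \eqref{eq:printed} tends to $0$.
Hence $\tilde w$ cannot be replaced by $w$, and input-to-state stability with respect to
$w$ holds only up to an offset proportional to $W$.

\subsection{Single-agent: the initial condition}
Let $N=1$, $H=2$, $A=1$ and $B\in[5/7,9/7]$. The optimal column has
\[
\phi^x[1]=\gamma,\qquad\phi^u[0]=(\gamma-1)/B,\qquad\phi^u[1]=-\gamma/B,
\qquad\text{where }\gamma=1/(2+B^2).
\]
Take $B^\star=9/7$, $x(0)=\rho>0$ and $w\equiv0$. The initial model $B=1$ is kept at
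time $1$. This gives $x(1)=\rho$, $\hat w(1)=2\rho/3$ and $u(1)=-7\rho/9$, so $x(2)=0$.
Whichever $B$ is selected at time $2$, we get $\hat w(2)=-\gamma\hat w(1)$ and
$u(2)=-\gamma^2\hat w(1)/B$. Thus $|u(2)|\to\infty$ as $\rho\to\infty$, while
$|x(2)|+W=1$. Hence $\xi(t_0)$ cannot be replaced by $\infnorm{x(t_0)}$ at $t_0=2$.

\subsection{Multi-agent: the rank condition}
Let three subsystems communicate in both directions along the path $1$--$2$--$3$. Let
$H=2$ and
\begin{align*}
x^1(t+1)&=x^1(t)+u^1(t)+w^1(t),\\
x^2(t+1)&=\alpha x^1(t)+\beta u^1(t)+u^2(t)+w^2(t),\\
x^3(t+1)&=x^2(t)+u^3(t)+w^3(t).
\end{align*}
Only $(\alpha,\beta)$ is unknown, and it lies in $\{\alpha^2\le\beta\le1\}$. The matrix
$B$ is always invertible. Columns $2$ and $3$ are feasible with zero inputs. In
column~$1$, write $\phi^u[0]=\mu e_1$. The entries of $\phi^u[1]$ can always zero the
first two coordinates of $\phi^x[2]$, and the third coordinate requires
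$\alpha+\beta\mu=0$. This is solvable for every model, since $\beta=0$ forces
$\alpha=0$. However, $\mu=-\alpha/\beta$ is unbounded.

The algorithm does reach these large values. Take
$(\alpha^\star,\beta^\star)=(\epsilon,\epsilon^2)$ with $0<\epsilon<1$, and
$x(0)=\rho e_1$, with no disturbance at first. By symmetry the initial model has
$\alpha=0<\beta$, so $\mu=0$, and $(x^1,u^1)$ equals $(\rho,0)$ at time $0$ and
$(\rho,-\rho)$ at time $1$. From time $2$ on, every consistent model has
$|\alpha-\epsilon|\le1/\rho$ and $|\beta-\epsilon^2|\le2/\rho$. For large $\rho$ this
forces $|\mu|\ge1/(2\epsilon)$.

Now pick $t\ge3$ with $e^{-t/2}\rho\le1$, and let $w^1(t-1)=\pm1$ be the only nonzero
disturbance. Flipping its sign changes $\hat w^1(t)$ by $2$ and changes nothing else on
the right side of \eqref{eq:controller} for $i=1$. So one of the two signs gives
$|u^1(t)|\ge1/(2\epsilon)$. The bound of Theorem~\ref{thm:main} with $t_0=0$ would give
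$|u^1(t)|\le2K$. As $\epsilon$ is arbitrary, feasibility alone does not yield a gain
that is uniform over $\cP_0$.

\section{Concluding remarks}

When the synthesis constraints are feasible with constant rank, the state and input under
the algorithm of Yu, Ho and Wierman decay exponentially to a ball of radius proportional
to $W$. Delay needs no separate accounting, because by Assumption~\ref{as:comm} an error
cannot travel faster than the model update that it causes. The examples leave open
whether constant rank can be weakened to boundedness of the optimal columns.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Fix a subsystem $m$, with parameter dimension $p=2|\N(m)|\le2\bar n$. Then
$\theta^m_t=\St(\cK_t)$, where $\cK_t$ is its consistent set at the last update up to
time $t$, or $\cP^m_0$ if there has been none. These sets are nested and contain
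$\theta^{m,\star}$. So $h_t(v):=h_{\cK_t}(v)-\langle\theta^{m,\star},v\rangle$ is
nonincreasing in $t$ and takes values in $[0,\diam(\cP^m_0)]$ on the unit sphere. Put
$U^m_t=p\,\mathbb E[h_t^2]$. The functions $\sqrt p\,v_1,\dots,\sqrt p\,v_p$ are
orthonormal on the sphere. Hence \eqref{eq:steiner} and Bessel's inequality give, for
$s\le t$,
\begin{equation}\label{eq:bessel}
\|\theta^m_s-\theta^m_t\|^2\le p\,\mathbb E\big[(h_s-h_t)^2\big]
\le p\,\mathbb E\big[h_s^2-h_t^2\big]=U^m_s-U^m_t .
\end{equation}
Define $V_{(i,t)}=\sum_m U^m_{t-\dl{m}{i}}$. This lies in $[0,\bar V]$, since
$\sum_m\diam(\cP^m_0)^2=\diam(\cP_0)^2$. If $(j,s)\preceq(i,t)$, the triangle inequality
gives $s-\dl{m}{j}\le t-\dl{m}{i}$ for every $m$. Apply \eqref{eq:bessel} to these two
times and sum over $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lipschitz}]
Let $G,G'$ be the matrices and $\eta,\eta'$ the solutions of \eqref{eq:minnorm} for
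$\Theta,\Theta'$, and let $\delta=\|\Theta-\Theta'\|$. Since $\|S_j^{-1/2}\|\le1$, it
suffices to prove the bounds for $\eta$, and Cauchy--Schwarz in \eqref{eq:sls} gives
$\|G-G'\|\le\delta$. A minimum-norm solution lies in the row space of its matrix. Thus
$\|\eta\|,\|\eta'\|\le1/\sigma$, and $\eta'=G'^{\top}\zeta$ for some $\zeta$ with
$\|\zeta\|\le1/\sigma^2$. Let $\Pi$ be the orthogonal projection onto $\ker G$. Using
$\Pi\eta=0$, $\Pi G^\top=0$ and $G\eta=G'\eta'$, we get
\begin{align*}
\|\Pi(\eta-\eta')\|&=\|\Pi(G-G')^\top\zeta\|\le\delta/\sigma^2,\\
\|(I-\Pi)(\eta-\eta')\|&\le\|G(\eta-\eta')\|/\sigma
=\|(G'-G)\eta'\|/\sigma\le\delta/\sigma^2 .
\end{align*}
The two components are orthogonal, so $\|\eta-\eta'\|\le\sqrt2\,\delta/\sigma^2$.
\end{proof}

\end{document}
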